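# Nonvanishing Certified Gaps for the Stabilizing Rate of Generic Stochastic Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal mean-square stabilizing rate of a linear system with multiplicative noise lies between two certified bounds obtained from a regularized Riccati eigenvalue problem. For some systems the gap between them persists as the regularization is removed. We determine when this happens generically, and how often. Let the system have $n$ states, $p\ge1$ noise channels and $1\le m\le pn$ inputs.

First, outside a proper algebraic set of coefficients there are two alternatives. Either a positive-definite eigenmatrix exists and the gap closes linearly in the regularization parameter, or the gap has a positive limit and the limiting eigenmatrix has rank exactly $m/p$. The second alternative occurs on a nonempty open set if and only if $p$ divides $m$ and $m<pn$.

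Second, for independent centered Gaussian entries, with one positive variance for each coefficient matrix, we give an exact formula for its probability. For two states, one input, one noise channel and equal variances, the value is $1-\log(1+\sqrt2)/\sqrt2$.

Third, in this Gaussian model with $p$, $m$ and the variances fixed and $p\mid m$, the probability is $(\theta e^{1-\theta})^{n/2+o(n)}$. Here $\theta$ is the sum of the variances of the state matrices divided by the largest of them.

## 1 Introduction

Mean-square stabilization under multiplicative noise has long been studied through Riccati equations and positive operators (Willems and Willems, 1976; Damm, 2004). Beyond feasibility, one wants to know how fast the state can be made to decay. Jia, Ni and Wang (2025) reduce this question to a nonlinear eigenvalue problem $\Phi(P)=\gamma P$. A positive-definite solution determines the optimal rate. Since none need exist, they regularize the equation and extract lower and upper bounds from the regularized solution.

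These bounds need not meet. Under assumptions on the gains, eigenvalue scales and spectral subspaces, Jia, Ni and Wang show that a persistent gap forces two limiting closed-loop matrices to share an invariant subspace. A random pair of matrices has no such subspace, so one might expect the phenomenon to have probability zero. Yet it appears in three of their 100 random systems with four states and two inputs. In all three, the limiting matrix has rank two.

Related subspaces appear in recent work. Sun, Yuan and Zuo (2026) describe the stabilizable initial states as those on which a Riccati flow stays bounded. Lü and Wang (2026) classify controllability by a subspace obstruction. Sun (2026) and Zuo (2026) give Hautus tests for backward-structured systems in terms of semi-definite eigenmatrices. For switched systems, Haimovich and Braslavsky (2011) give conditions under which triangularization by mode-dependent feedback is generic.

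To our knowledge, three questions remain unanswered. Is a persistent gap robust? Which ranks can occur? How likely is it? Our contributions are as follows.

1. **A generic dichotomy.** Outside a proper algebraic set, a persistent gap requires $p\mid m$, and the limiting matrix has rank $m/p$ (Theorem 1). The regularity assumptions of Jia, Ni and Wang then hold automatically, and the limiting gap is explicit. With one noise channel, the gap persists on a nonempty open set whenever $1\le m<n$. With two channels and an odd number $m\le 2n$ of inputs, it closes for almost every system.

2. **An exact probability.** For Gaussian coefficients, the probability of a persistent gap is the expectation of one determinant over an explicit event (Theorem 2).

3. **The sharp exponential rate.** For Gaussian coefficients and a fixed number of inputs divisible by $p$, we find the exact exponent of this probability as $n\to\infty$ (Theorem 3). It depends neither on the number of inputs nor on the input variances.

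Several tools are borrowed. Lemma 1 is a Collatz–Wielandt argument of standard type (Lemmens and Nussbaum, 2012). The dimension count in Lemma 3 is of the kind used for general quiver representations (Schofield, 1992). Theorem 2 follows the method of Edelman, Kostlan and Shub (1994) for counting real eigenvalues. Amelunxen and Bürgisser (2015) answer an analogous rank question for unstructured Gaussian semidefinite programs.

Section 2 formulates the problem, Section 3 proves the dichotomy, and Section 4 gives the probabilities. Section 5 compares the results with the published experiment, and Section 6 concludes. Theorem 3 is proved in Appendix A.

**Notations.** We write $|x|_P^2=x^\top Px$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. Eigenvalues $\lambda_j$ of symmetric matrices are listed increasingly. The index $i$ runs over $0,\dots,p$, and $d=p+1$. For a tuple $F=(F_i)$ and a word $w=w_1\cdots w_k$, put $F_w=F_{w_1}\cdots F_{w_k}$ and

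$$\mathcal L_F(P)=\sum_iF_i^\top PF_i,\qquad \varrho(F)=\operatorname{spr}\Big(\sum_iF_i\otimes F_i\Big)=\lim_{k\to\infty}\Big(\sum_{|w|=k}\|F_w\|_F^2\Big)^{1/k}.$$

We use the following standard facts (Damm, 2004).

- $\varrho(F)<\gamma$ if and only if $\mathcal L_F(P)\prec\gamma P$ for some $P\succ0$. In that case $(\gamma-\mathcal L_F)^{-1}$ preserves order.
- $\mathcal L_F(P)\succeq\gamma P$ with $0\ne P\succeq0$ implies $\varrho(F)\ge\gamma$, and $\mathcal L_F(P)\preceq\gamma P$ with $P\succ0$ implies $\varrho(F)\le\gamma$.
- $\mathcal L_F$ and its adjoint have nonzero positive semi-definite eigenmatrices with eigenvalue $\varrho(F)$.

## 2 Problem Formulation

Consider the system

$$x_{k+1}=A_0x_k+B_0u_k+\sum_{i=1}^p\omega_{i,k}(A_ix_k+B_iu_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m. \tag{1}$$

The $\omega_{i,k}$ are independent standard Gaussian variables, independent of $x_0$. Throughout, $p\ge1$ and $1\le m\le pn$. The model of Jia, Ni and Wang (2025) is the case $p=1$, $(A_1,B_1)=\sigma(\bar A,\bar B)$.

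The optimal stabilizing rate $\rho^*_{\rm fb}$ is the infimum of those $\rho$ for which some square-integrable state feedback and some $\kappa$ give $\mathbb E|x_k|^2\le\kappa\rho^{2k}\mathbb E|x_0|^2$ for all $k$ and $x_0$.

**Assumption 1.** The $dn\times(n+m)$ matrix obtained by stacking $W_i=[A_i\ B_i]$ has full column rank.

Since $m\le pn$, this fails only on a proper algebraic set. For $P\succeq0$, define $\Phi(P)$ by

$$x^\top\Phi(P)x=\min_u\sum_i|A_ix+B_iu|_P^2 .$$

The map $\Phi$ is homogeneous and preserves order. If $R(P)=\sum_iB_i^\top PB_i\succ0$, the minimizer is $u=-K(P)x$ with $K(P)=R(P)^{-1}\sum_iB_i^\top PA_i$. In that case $K$ and $\Phi$ are continuous at $P$.

For $\tau\in(0,1)$, the regularized eigenvalue problem is

$$(1-\tau)\Phi(P^{(\tau)})+\tfrac\tau nI=\gamma^{(\tau)}P^{(\tau)},\qquad P^{(\tau)}\succ0,\quad \operatorname{Tr}P^{(\tau)}=1. \tag{2}$$

Put

$$U_\tau=\frac{\gamma^{(\tau)}}{1-\tau},\qquad L_\tau=\lambda_1\big((P^{(\tau)})^{-1/2}\Phi(P^{(\tau)})(P^{(\tau)})^{-1/2}\big),\qquad \Delta_\tau=U_\tau-L_\tau .$$

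Jia, Ni and Wang prove that (2) has a solution and that $L_\tau\le(\rho^*_{\rm fb})^2\le U_\tau$. Their proofs, by Brouwer's theorem and a one-step estimate, do not depend on $p$. With $X_\tau=n(1-\tau)P^{(\tau)}/\tau$, we have

$$U_\tau X_\tau=\Phi(X_\tau)+I,\qquad \Delta_\tau=1/\lambda_1(X_\tau). \tag{3}$$

**Problem (CG).** Describe the typical systems for which the certified gap $\Delta_\tau$ does not tend to zero as $\tau\downarrow0$, and find the probability of this event.

## 3 Generic Characterization of the Certified Gap

### 3.1 The Regularized Path

**Lemma 1.** *Under Assumption 1, the following statements hold.*

*i) The solution of (2) is unique. As $\tau\downarrow0$, $X_\tau$ increases, $U_\tau$ decreases to some $\gamma^*>0$, $\Delta_\tau$ decreases to some $\Delta_0\ge0$, and $P^{(\tau)}$ converges to some $P^*\succeq0$.*

*ii) $\Phi(P^*)\succeq\gamma^*P^*$ and $\rho^*_{\rm fb}=\sqrt{\gamma^*}$. If $\Phi(P)\succeq\gamma P$ with $0\ne P\succeq0$, then $\gamma<U_\tau$ for all $\tau$.*

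*iii) If $\Phi$ has a positive-definite eigenmatrix, then $P^*\succ0$.*

*Proof.* We start with a comparison principle. Let $X,Y\succ0$ satisfy $UX\succeq\Phi(X)+I$ and $UY\preceq\Phi(Y)+I$. For $F_i=A_i-B_iK(X)$, we have $\varrho(F)<U$ and $(U-\mathcal L_F)(X-Y)\succeq0$. Hence $Y\preceq X$.

Consequently, of two solutions of the first equation in (3), the one with smaller $U$ has the larger $X$. Since $\operatorname{Tr}X_\tau=n(1-\tau)/\tau$, uniqueness and monotonicity follow. Assumption 1 gives $\Phi(I)\succeq cI$ with $c>0$. Thus $\Phi(X_\tau)\succeq c\lambda_1(X_\tau)I$ and $U_\tau\ge c$. The curve $P^{(\tau)}$ is bounded and semialgebraic, so it converges. This proves i).

For each fixed gain $K$, we have $\mathcal L_{A-BK}(P^{(\tau)})\succeq\Phi(P^{(\tau)})$. Letting $\tau\downarrow0$ and minimizing over $K$ gives $\Phi(P^*)\succeq\gamma^*P^*$. Every policy therefore satisfies $\mathbb E|x_k|_{P^*}^2\ge(\gamma^*)^k\mathbb E|x_0|_{P^*}^2$, which with the upper certificate identifies the rate. If $\Phi(P)\succeq\gamma P$, then $\gamma\le\varrho(A-BK(X_\tau))<U_\tau$. This proves ii).

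If $\Phi(P)=\gamma P$ with $P\succ0$, the comparison principle gives $P/\lambda_n(P)\preceq(U_\tau-\gamma)X_\tau\preceq P/\lambda_1(P)$. The condition number of $P^{(\tau)}$ is then bounded, which proves iii). ∎

### 3.2 Rigid Subspaces

Let $V\subset\mathbb R^n$ have dimension $r$ and codimension $q$, with $r,q\ge1$. In orthonormal coordinates adapted to $V\oplus V^\perp$, write

$$A_i=\begin{pmatrix}A_i^{11}&A_i^{12}\\A_i^{21}&A_i^{22}\end{pmatrix},\qquad B_i=\begin{pmatrix}B_i^1\\B_i^2\end{pmatrix}.$$

Bold letters denote blocks stacked over $i$. Put $M=[\mathbf A^{22}\ \mathbf B^2]\in\mathbb R^{dq\times(q+m)}$.

**Definition 1.** The subspace $V$ is *rigid* if $M$ is square and invertible and $\mathbf A^{21}=\mathbf B^2K$ for some $K\in\mathbb R^{m\times r}$. In that case $m=pq$, the matrix $K$ is unique, and we set

$$F_i=A_i^{11}-B_i^1K,\qquad [C_0\ \cdots\ C_p]=[I_q\ 0]M^{-1}.$$

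A rigid subspace is *separating* if $\varrho(F)\varrho(C)<1$.

Thus the feedback $u=-Kx$ keeps $V$ invariant and acts on it through $F$. The tuple $C$ describes the quotient dynamics backward in time, as the next proof shows.

**Lemma 2.** *Let $V$ be rigid. For $Q\succ0$,*

$$\Phi\big(\operatorname{diag}(0,Q)\big)=\operatorname{diag}\Big(0,\big(\textstyle\sum_iC_iQ^{-1}C_i^\top\big)^{-1}\Big). \tag{4}$$

*Under Assumption 1, $\gamma^*\ge1/\varrho(C)$.*

*Proof.* For $x=(x^1,y)$, the $V^\perp$-components $y_i$ of $A_ix+B_iu$ stack to $M(y,\,u+Kx^1)$. As $u$ varies, they range over all tuples with $\sum_iC_iy_i=y$. Minimizing $\sum_i|y_i|_Q^2$ under this constraint gives (4).

For $\lambda>\varrho(C)$, choose $Q\succ0$ with $\sum_iC_iQ^{-1}C_i^\top\preceq\lambda Q^{-1}$. Then (4) and Lemma 1 ii) give $\gamma^*\ge1/\lambda$. ∎

For a subspace $V$, let $\widetilde V=\{z\in\mathbb R^{n+m}:W_iz\in V\text{ for all }i\}$.

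**Lemma 3.** *Outside a proper algebraic set of systems, the following statements hold.*

*i) Every subspace $0\ne V\ne\mathbb R^n$ with $\widetilde V\subset V\oplus\mathbb R^m$ and $\dim\widetilde V\ge\dim V$ is rigid.*

*ii) No rigid subspace satisfies $\varrho(F)\varrho(C)=1$.*

*Proof.* All sets below are semialgebraic, so it suffices to show that the exceptional systems have positive codimension.

i) Let $s=\dim\widetilde V\ge r$. Since $\widetilde V$ is the kernel of a map into $\mathbb R^{dq}$, we also have $s\ge n+m-dq$. Pairs of subspaces $(V,\widetilde V)$ of these dimensions with $\widetilde V\subset V\oplus\mathbb R^m$ depend on $qr+s(r+m-s)$ parameters. For a fixed pair, the inclusions $W_i\widetilde V\subset V$ impose $dqs$ independent linear conditions. The systems in question therefore have codimension at least

$$dqs-qr-s(r+m-s)=q(s-r)+s\big(s-(n+m-dq)\big).$$

Both terms are nonnegative. Generically both vanish, so $s=r$ and $m=pq$.

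With $s=r$, the pairs for which $\widetilde V$ meets $0\oplus\mathbb R^m$ nontrivially form a set of smaller dimension, and they are excluded in the same way. Hence $\widetilde V=\{(x,-Kx):x\in V\}$ for some $K$. This gives $\mathbf A^{21}=\mathbf B^2K$. It also gives $\widetilde V\cap(V^\perp\oplus\mathbb R^m)=0$, so the square matrix $M$ is invertible.

ii) The pair $(V,K)$ has $qr+mr=dqr$ parameters, and $\mathbf A^{21}=\mathbf B^2K$ imposes $dqr$ linear conditions. On this linear space, $F$ can be varied freely while $M$ stays fixed. The equation $\varrho(tF)\varrho(C)=1$ has at most one solution $t>0$, so it lowers the dimension by at least one. ∎

We also need the linearization of the invariance equations. Parametrize subspaces near $V$ as the ranges of $\binom IS$, with $S\in\mathbb R^{q\times r}$. Invariance under the feedback $K$ then reads

$$f_i(S,K):=[-S\ \ I]\Big(A_i\tbinom IS-B_iK\Big)=0,\qquad i=0,\dots,p.$$

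**Lemma 4.** *At a rigid subspace, the Jacobian of $f=(f_i)$ has absolute value $|\det M|^r|D|$, where*

$$D=\det(I-T),\qquad T=\sum_iF_i^\top\otimes C_i .$$

*Moreover $\operatorname{spr}(T)^2\le\varrho(F)\varrho(C)$. In particular, $0<D\le2^{qr}$ at a separating subspace.*

*Proof.* At $S=0$, we have $\dot f_i=A_i^{22}\dot S-B_i^2\dot K-\dot SF_i$. After left multiplication by $M^{-1}$, this map is block triangular. Its diagonal blocks are $\dot S\mapsto\dot S-\sum_iC_i\dot SF_i$ and $\dot K\mapsto-\dot K$, which gives the Jacobian.

The spectral bound follows by applying the Cauchy–Schwarz inequality to $T^k=\sum_{|w|=k}(F^\top)_w\otimes C_w$. If $\operatorname{spr}(T)<1$, then $\det(I-tT)\ne0$ for $t\in[0,1]$, so $D>0$. Each of the $qr$ eigenvalues of $I-T$ has modulus at most 2. ∎

### 3.3 The Generic Dichotomy

**Theorem 1.** *Let $p\ge1$ and $1\le m\le pn$. Outside a proper algebraic set of coefficients, exactly one of the following alternatives holds.*

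*(I) There is no separating subspace. Then $P^*\succ0$, $\Phi(P^*)=\gamma^*P^*$, and $\Delta_\tau/\tau\to1/(n\lambda_1(P^*))$.*

*(II) There is exactly one separating subspace, namely $V=\ker P^*$. Then $p\mid m$, $\operatorname{rank}P^*=m/p$, and $\Phi$ has no positive-definite eigenmatrix. The gains $K(P^{(\tau)})$ converge, $\Phi(P^*)=\gamma^*P^*$, and $\gamma^*=1/\varrho(C)$. If $Z\succ0$ is the solution of*

$$\gamma^*Z=\mathcal L_F(Z)+I_r,$$

*then*

$$\frac{n\lambda_j(P^{(\tau)})}\tau\to\lambda_j(Z)\quad(1\le j\le r),\qquad \Delta_0=\frac1{\lambda_1(Z)}>0, \tag{5}$$

*and*

$$\lambda_1(Z)\le\frac1{\gamma^*-\varrho(F)}\le\lambda_r(Z). \tag{6}$$

*Proof.* We exclude the systems that violate Assumption 1 or Lemma 3. If $P^*\succ0$, the formulas in (I) follow from (2) and (3) by continuity.

**Step 1: A nonzero kernel is rigid.** Suppose $V=\ker P^*\ne0$. If $(x,u)\in\widetilde V$, then $x^\top\Phi(P^*)x=0$. Since $\Phi(P^*)\succeq\gamma^*P^*$ and $\gamma^*>0$, we get $x\in V$.

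Put $K_\tau=K(P^{(\tau)})$. Let $\widetilde V_\tau$ be the graph of $-K_\tau$ over the span of the first $r$ eigenvectors of $P^{(\tau)}$. Every unit vector $z=(x,u)\in\widetilde V_\tau$ satisfies

$$\sum_i|W_iz|_{P^{(\tau)}}^2=x^\top\Phi(P^{(\tau)})x\le U_\tau\lambda_r(P^{(\tau)})\to0 .$$

Any limit point of $\widetilde V_\tau$ in the Grassmannian is thus an $r$-dimensional subspace of $\widetilde V$. This argument needs no bound on $K_\tau$. By Lemma 3 i), $V$ is rigid.

**Step 2: It is separating.** Write $P^*=\operatorname{diag}(0,Q)$ with $Q\succ0$. Since $\mathbf B^2$ is injective, $R(P^*)\succ0$. Hence $K_\tau\to K^*=K(P^*)$ and $\Phi(P^*)=\gamma^*P^*$. By (4), $\sum_iC_iQ^{-1}C_i^\top=Q^{-1}/\gamma^*$, so $\varrho(C)=1/\gamma^*$.

For $x\in V$, the equality $x^\top\Phi(P^*)x=0$ gives $(x,-K^*x)\in\widetilde V$. Thus $K^*|_V=K$, and the matrices $A_i-B_iK^*$ restrict to $F_i$ on $V$. Consequently,

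$$\varrho(F)\le\varrho(A-BK^*)=\lim_{\tau\downarrow0}\varrho(A-BK_\tau)\le\gamma^*.$$

By Lemma 3 ii), the inequality $\varrho(F)\le\gamma^*$ is strict.

**Step 3: Every separating subspace equals $\ker P^*$.** Let $V$ now be any separating subspace. Lemma 2 gives $\varrho(F)<\gamma^*$. Taking $u=-Kx$ for $x\in V$ in (3) yields $\gamma^*X_\tau^{11}\preceq\mathcal L_F(X_\tau^{11})+I$. Therefore

$$X_\tau^{11}\preceq Z=(\gamma^*-\mathcal L_F)^{-1}(I), \tag{7}$$

and so $V\subset\ker P^*$. By Step 1, $\ker P^*$ is rigid. Both spaces have codimension $m/p$, so they coincide.

Steps 1–3 prove the dichotomy. Lemma 1 iii) rules out a positive-definite eigenmatrix in case (II).

**Step 4: The limiting gap.** By (7), $X_\tau^{11}$ increases to some $Z'\preceq Z$. For $x\in V$ and $\tau<\tau_0$, monotonicity gives

$$U_\tau|x|_{X_\tau}^2-|x|^2\ge\sum_i|(A_i-B_iK_\tau)x|_{X_{\tau_0}}^2 .$$

Let $\tau\downarrow0$ and then $\tau_0\downarrow0$. We obtain $\gamma^*Z'\succeq\mathcal L_F(Z')+I$, so $Z'=Z$.

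Since $X_\tau-X_{\tau_0}\succeq0$, we also have

$$\|X_\tau^{12}-X_{\tau_0}^{12}\|^2\le\|Z-X_{\tau_0}^{11}\|\,\|X_\tau^{22}\|.$$

As $\tau X_\tau^{22}\to nQ$ and $\tau_0$ is arbitrary, $X_\tau^{12}=o(\tau^{-1/2})$. Block inversion now gives $X_\tau^{-1}\to\operatorname{diag}(Z^{-1},0)$, which proves (5).

Finally, let $0\ne Y\succeq0$ be an eigenmatrix of the adjoint of $\mathcal L_F$ for $\varrho(F)$. Then $(\gamma^*-\varrho(F))\operatorname{Tr}(ZY)=\operatorname{Tr}Y$, which gives (6). ∎

**Corollary 1.** *Let $1\le m\le pn$. If $p\mid m$ and $m<pn$, then $\Delta_0>0$ on a nonempty open set of systems. Otherwise, almost every system has a positive-definite eigenmatrix and $\Delta_0=0$.*

*Proof.* Rigid subspaces can exist only if $m=pq$ with $q<n$. In that case, choose a system with $\mathbf A^{11}=0$, $\mathbf A^{21}=0$ and $M=I$. It has a separating subspace with $F=0$. By Lemma 4 and the implicit function theorem, all nearby systems have one too. Now apply Theorem 1. ∎

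**Remark.** For $P$ of rank $q$ in general position, $\Phi(P)$ has rank $(p+1)q-m$ whenever this number lies between $0$ and $n$. This explains the divisibility condition: $m/p$ is the one intermediate rank that reproduces itself. In the terminology of Jia, Ni and Wang, case (II) always has bounded gains, convergent spectral subspaces and no intermediate layer of eigenvalues.

## 4 Probability of a Nonvanishing Certified Gap

**Assumption 2.** All coefficient entries are independent. Those of $A_i$ are $\mathcal N(0,a_i^2)$ and those of $B_i$ are $\mathcal N(0,b_i^2)$, with $a_i,b_i>0$. Moreover $m=pq$ with $1\le q<n$, and $r=n-q$.

### 4.1 An Exact Formula

Introduce the following independent random matrices.

- $\hat A_i\in\mathbb R^{r\times r}$ and $\hat B_i\in\mathbb R^{r\times m}$ have independent $\mathcal N(0,a_i^2)$ and $\mathcal N(0,b_i^2)$ entries, respectively.
- $H\in\mathbb R^{dq\times m}$ has independent $\mathcal N(0,b_i^2/a_i^2)$ entries in its $i$th block of $q$ rows.
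- $Y\in\mathbb R^{m\times r}$ is standard Gaussian.
- $G\in\mathbb R^{q\times q}$ has density proportional to $|\det G|^re^{-\|G\|_F^2/2}$.

Given $H$, choose $N=[N_0\ \cdots\ N_p]\in\mathbb R^{q\times dq}$ uniformly subject to $NN^\top=I$ and $NH=0$. Set

$$K=(H^\top H)^{-1/2}Y,\qquad F_i=\hat A_i-\hat B_iK,\qquad C_i=a_i^{-1}G^{-1}N_i .$$

**Theorem 2.** *Under Assumption 2,*

$$\mathbb P(\Delta_0>0)=\mathbb E\Big[\det\Big(I-\sum_iF_i^\top\otimes C_i\Big)\,\mathbf 1\{\varrho(F)\varrho(C)<1\}\Big]. \tag{8}$$

*Proof.* By Theorem 1, the number of separating subspaces is almost surely $\mathbf 1\{\Delta_0>0\}$. We compute its expectation by the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6). Here this is the area formula for the projection onto the coefficients from the manifold of triples (system, $V$, $K$) with $f=0$.

The block $\mathbf A^{21}$ is independent of the other blocks; let $\phi$ be its density. By orthogonal invariance, every $V$ in the Grassmannian $\mathcal G$ contributes equally. Lemma 4 therefore gives

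$$\mathbb P(\Delta_0>0)=\operatorname{vol}(\mathcal G)\int_{\mathbb R^{m\times r}}\mathbb E\big[\phi(\mathbf B^2K)\,|\det M|^rD\,\mathbf 1\{\varrho(F)\varrho(C)<1\}\big]\,dK .$$

Let $\Lambda=\operatorname{diag}(a_0I_q,\dots,a_pI_q)$ and $H=\Lambda^{-1}\mathbf B^2$. Choose $N$ as above, and put $G_0=N\Lambda^{-1}\mathbf A^{22}$. Then $G_0$ is standard Gaussian and independent of $(H,N)$. The identity $N\Lambda^{-1}M=[G_0\ 0]$ gives $C_i=a_i^{-1}G_0^{-1}N_i$. Furthermore,

$$|\det M|=\det\Lambda\,|\det G_0|\det(H^\top H)^{1/2},\qquad \phi(\mathbf B^2K)=(2\pi)^{-dqr/2}(\det\Lambda)^{-r}e^{-\|HK\|_F^2/2}.$$

The substitution $K=(H^\top H)^{-1/2}Y$ cancels the power of $\det(H^\top H)$ and makes $Y$ standard Gaussian. We obtain

$$\mathbb P(\Delta_0>0)=\frac{\operatorname{vol}(\mathcal G)}{(2\pi)^{qr/2}}\,\mathbb E\big[|\det G_0|^rD\,\mathbf 1\{\varrho(F)\varrho(C)<1\}\big].$$

The classical formulas

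$$\operatorname{vol}(\mathcal G)=\pi^{qr/2}\prod_{j=1}^q\frac{\Gamma(j/2)}{\Gamma((r+j)/2)},\qquad \mathbb E|\det G_0|^r=2^{qr/2}\prod_{j=1}^q\frac{\Gamma((r+j)/2)}{\Gamma(j/2)}$$

show that the prefactor is $1/\mathbb E|\det G_0|^r$. This replaces $G_0$ by $G$ and proves (8). ∎

**Corollary 2.** *If $n=2$, $m=p=1$ and all entries are independent standard Gaussian, then*

$$\mathbb P(\Delta_0>0)=1-\frac{\log(1+\sqrt2)}{\sqrt2}\approx0.3768 .$$

*Proof.* Here $D=1-F_0C_0-F_1C_1$. The symmetry $G\mapsto-G$ removes the last two terms from (8). We have $\varrho(C)=G^{-2}$ and $\varrho(F)=(1+K^2)\xi$, where $G^2$ and $\xi$ are $\chi^2_2$ variables independent of each other and of $K$. The probability is therefore $\mathbb E[1/(2+K^2)]$.

Since $(Y,H)$ is standard Gaussian in $\mathbb R^3$, the variable $z=|Y|/(Y^2+|H|^2)^{1/2}$ is uniform on $[0,1]$. As $K^2=z^2/(1-z^2)$, the probability equals $\int_0^1\frac{1-z^2}{2-z^2}\,dz$, which is the stated value. ∎

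### 4.2 The Exponential Rate

**Theorem 3.** *Under Assumption 2, fix $p$, $m$ and all $a_i,b_i$, and put $\theta=\sum_ia_i^2/\max_ia_i^2>1$. Then*

$$\lim_{n\to\infty}\frac1n\log\mathbb P(\Delta_0>0)=-\frac12(\theta-1-\log\theta).$$

The proof is given in Appendix A.

For one noise channel and equal variances, the probability is thus $(2/e)^{n/2+o(n)}$ for every fixed number of inputs. If $p=1$ and $a_1/a_0=\sigma\le1$, then $\theta=1+\sigma^2$. The decay exponent is then asymptotic to $\sigma^4/4$ as $\sigma\downarrow0$, so weak noise makes the exponential decay very slow.

## 5 Comparison with Numerical Experiments

The random experiment of Jia, Ni and Wang (2025, Section 6.1) has $n=4$, $m=2$ and $p=1$. Its entries have a joint density, so Theorem 1 applies almost surely. It predicts that every persistent gap has $\operatorname{rank}P^*=2$, two eigenvalues of order $\tau$, and no intermediate scale. This is what they report for all three outliers.

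Their tables also allow a check of (5) and (6), which place the middle column below between its neighbors. The entries are computed from their values at $\tau=10^{-8}$, identifying their $\varrho_c$ and $\varrho_d$ with $\varrho(F)$ and $\gamma^*$.

| Instance | $n\lambda_1(P^{(\tau)})/\tau$ | $1/(\gamma^*-\varrho(F))$ | $n\lambda_2(P^{(\tau)})/\tau$ |
|---|---|---|---|
| 1 | 11.12 | 11.67 | 40.83 |
| 53 | 1.957 | 2.186 | 2.757 |
| 84 | 3.453 | 11.91 | 12.73 |

Their entries are uniform, so Theorems 2 and 3 do not apply to the observed frequency. The Gaussian model with the same variances has $\theta=73/64$ and a decay exponent of about $0.0045$.

## 6 Conclusion

For generic systems with $1\le m\le pn$, a persistent certified gap comes from a single invariant subspace of codimension $m/p$. It is robust when $m/p$ is an integer smaller than $n$, and it has probability zero otherwise. For Gaussian coefficients, we obtained its exact probability, and its exponential rate when the number of inputs is fixed.

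The results do not cover structured families such as $B_1=\dots=B_p=0$, which may lie in the exceptional set. The decay rates for non-Gaussian entries, and for $m$ growing with $n$, remain open.

## Appendix A. Proof of the Exponential Rate

### A.1 Normalization and Auxiliary Estimates

Formula (8) is unchanged by a common scaling of all $a_i,b_i$ and by relabeling the indices. We may therefore assume $\sum_ia_i^2=1$ and $a_0^2=\max_ia_i^2=1/\theta$.

Replace $(F,C,G)$ by $(F/\sqrt r,\sqrt rC,G/\sqrt r)$ and drop the hats. Then $F_i=A_i-B_iK$, where $A_i$ and $B_i$ have entry variances $a_i^2/r$ and $b_i^2/r$. We still have $C_i=a_i^{-1}G^{-1}N_i$. The density of $G$ is proportional to $e^{-r\Psi(G)}$, where

$$\Psi(G)=\sum_{j=1}^q\psi(s_j^2),\qquad \psi(t)=\tfrac12(t-1-\log t),$$

and the $s_j$ are the singular values of $G$. By Laplace's method, $G$ satisfies a large deviation principle with speed $r$ and rate function $\Psi$.

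Call a sequence of events *negligible* if its probability is $O(e^{-cr^2})$ for some $c>0$. Let $\mathcal B_L$ be the event that all $\|A_i\|$ and $\|B_i\|$ are at most $L$, where $L>2+\max_ib_i$. Gaussian norm tails give

$$\limsup_{r\to\infty}r^{-1}\log\mathbb P(\mathcal B_L^c)\to-\infty\qquad\text{as }L\to\infty .$$

Let $\operatorname{tr}=r^{-1}\operatorname{Tr}$. Let $c_i$ be free circular elements of variances $a_i^2$, with trace $\varphi$. For every polynomial $g$ in the matrices and their transposes,

$$\operatorname{tr}g(A)\to\varphi(g(c)),\qquad \|g(A)\|\to\|g(c)\| \tag{A.1}$$

in probability (Voiculescu, 1991; Schultz, 2005). On $\mathcal B_L$, the function $\operatorname{tr}g(A)$ is $O(r^{-1/2})$-Lipschitz in the Frobenius norm. Gaussian concentration, applied to a Lipschitz extension, shows that

$$\mathcal B_L\cap\{|\operatorname{tr}g(A)-\varphi(g(c))|>\varepsilon\}\ \text{ is negligible for each }\varepsilon>0. \tag{A.2}$$

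We need two facts about the $c_i$. First, for matrices $\Gamma_w$,

$$\Big\|\sum_{|w|=k}c_w\otimes\Gamma_w\Big\|\le(k+1)\Big(\sum_{|w|=k}a_w^2\|\Gamma_w\|_F^2\Big)^{1/2}. \tag{A.3}$$

This is a Haagerup-type inequality (Bożejko, 1991). To see it, write $c_i=a_i(\ell_i+\ell_i'^*)$, with creation operators of orthonormal vectors on the full Fock space. Then $c_w/a_w$ is a sum of $k+1$ terms, each a product of creations followed by annihilations. Summing over $w$ at a fixed splitting position gives a product of a row of isometries, a block matrix with entries $a_w\Gamma_w$, and a column of co-isometries. Its norm is at most the Frobenius norm of that block matrix.

Second, let $z_k$ be either $\sum_{|w|=k}c_w^*c_w$ or $\sum_{|w|=k}c_wc_w^*$. Then

$$\varphi(z_k)=1,\qquad \varphi(z_k^2)=\sum_{j=0}^k\Big(\sum_ia_i^4\Big)^j\le\mu:=\frac1{1-\sum_ia_i^4}. \tag{A.4}$$

Indeed, $c_w^*c_wc_v^*c_v$ has $k+1$ noncrossing pairings that match starred with unstarred positions. The $j$th requires the last $j$ letters of $w$ and $v$ to agree.

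The first lemma says that a feedback of fixed rank cannot appreciably lower the spectral radius.

**Lemma A.1.** *For $0<\gamma<1$, the event that $\mathcal B_L$ holds and $\varrho(A-BK)<\gamma$ for some $K\in\mathbb R^{m\times r}$ is negligible.*

*Proof.* On this event, take $P\succ0$ with $\mathcal L_F(P)\preceq\gamma P$, and let $\lambda_j$ be its eigenvalues. Put $\delta=1/(100\mu)$ and $s=\lceil\delta r\rceil$.

**Step 1: Outside a negligible event, $\lambda_{r-s}\le\kappa\lambda_s$ for a constant $\kappa$.** Fix an integer $\nu>32/\delta^2$ and a small $\zeta>0$, and set $\kappa=\zeta^{-2\nu}$. If the inequality fails, there are indices $s\le j\le j'\le r-s$ with $j'-j\le r/\nu+1$ and $\lambda_j\le\zeta^2\lambda_{j'}$.

Let $V_+$ be the span of the eigenvectors with index above $j'$. Let $V_-$ be a $(j-m)$-dimensional subspace of $\ker K$ inside the span of the first $j$ eigenvectors. Let $V_0=(V_-\oplus V_+)^\perp$. For large $r$, the dimensions satisfy $v_\pm\ge\delta r/2$ and $v_0\le2r/\nu$. Since $F_i=A_i$ on $V_-$, the inequality $\mathcal L_F(P)\preceq P$ gives

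$$\|\Pi_+A_i\Pi_-\|\le\zeta\quad\text{for all }i,$$

where $\Pi_\pm$ are the orthogonal projections onto $V_\pm$.

The $v$-dimensional subspaces of $\mathbb R^r$ admit a $\zeta$-net, in the operator norm of projections, of size at most $(c/\zeta)^{v(r-v)}$ with $c$ absolute (Szarek, 1998). Applying this to $V_-$ and $V_0$ gives a $2\zeta$-net of such decompositions of size at most $(c/\zeta)^{v_-v_++2v_0r}$. On $\mathcal B_L$, some decomposition in the net has $\|\Pi_+A_i\Pi_-\|\le(1+6L)\zeta$ for all $i$.

For a fixed decomposition, each of these blocks has Frobenius norm at most $(1+6L)\zeta\sqrt r$. The Gaussian small-ball estimate bounds the probability of this by $(c_1\zeta)^{dv_-v_+}$, with $c_1$ independent of $\zeta$ and $r$. Since $d\ge2$, a union bound gives probability at most

$$r^2c_2^{r^2}\zeta^{\,v_-v_+-2v_0r}\le r^2c_2^{r^2}\zeta^{\,\delta^2r^2/8}.$$

This is negligible for $\zeta$ small enough.

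**Step 2: A contradiction from long words.** Fix $k$ with $\kappa\gamma^k<1/4$. Let $\Pi$ project onto the eigenvectors with index above $s$. Let $\Pi'$ project onto those vectors in the span of the first $r-s$ eigenvectors that are annihilated by $KA_v$ for all $|v|<k$. Both projections have corank at most $2\delta r$ for large $r$, and $F_w\Pi'=A_w\Pi'$ for $|w|=k$.

From $\mathcal L_F^k(P)\preceq\gamma^kP$ and Step 1,

$$\frac1r\sum_{|w|=k}\|\Pi A_w\Pi'\|_F^2\le\gamma^k\frac{\lambda_{r-s}}{\lambda_s}<\frac14 .$$

Put $Z_k=\sum_{|w|=k}A_w^\top A_w$ and $Z_k'=\sum_{|w|=k}A_wA_w^\top$. The left side is at least

$$\operatorname{tr}Z_k-\operatorname{tr}\big((I-\Pi')Z_k\big)-\operatorname{tr}\big((I-\Pi)Z_k'\big).$$

By (A.2), (A.4) and the Cauchy–Schwarz inequality, outside a negligible event this is at least $\frac34-2\sqrt{2\delta}\sqrt{2\mu}=0.35$. This contradiction proves the lemma. ∎

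**Lemma A.2.** *Let $0<\lambda<\theta$ and $\varepsilon>0$. There is a constant $c$ such that on $\mathcal B_L$, outside a negligible event,*

$$|D|\le c\,e^{\varepsilon r}\det(I+KK^\top)^{q/2}$$

*for all $K$ and all tuples $C$ with $\varrho(C)<\lambda$.*

*Proof.* A simultaneous similarity of the $C_i$ preserves $D$, so we may assume $\sum_iC_i^\top C_i\preceq\lambda I$. Put

$$T_0=\sum_iA_i^\top\otimes C_i,\qquad T_1=\sum_iB_i^\top\otimes C_i,\qquad \Xi=(I-T_0)(I-T_0)^\top .$$

Then $I-T=[I-T_0\ \ K^\top\otimes I]\binom I{T_1}$. The Cauchy–Binet and Cauchy–Schwarz inequalities give, for $0<\eta\le1$,

$$D^2\le\det(\Xi+K^\top K\otimes I)\det(I+T_1^\top T_1)\le\det(\Xi+\eta I)\,\eta^{-mq}\det(I+KK^\top)^q\,(1+\|T_1\|^2)^{mq}.$$

The last factor is bounded on $\mathcal B_L$.

Let $h=\sum_ic_i^*\otimes C_i$, and write $\varphi$ also for the normalized trace on matrices over the circular algebra. The $c_i^*$ are again free circular, so (A.3) gives $\|h^k\|\le(k+1)\sqrt q\,(\lambda/\theta)^{k/2}$. Hence $\|(1-h)^{-1}\|\le c_3$ uniformly in $C$.

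Since $\varphi(h^k)=0$ for $k\ge1$, the determinant identity of Fuglede and Kadison (1952) gives

$$\varphi\log\big((1-h)(1-h)^*\big)=2\operatorname{Re}\varphi\log(1-h)=0 .$$

It follows that $\varphi\log((1-h)(1-h)^*+\eta)\le c_3^2\eta$.

Now approximate $\log(\cdot+\eta)$ by a polynomial on a bounded interval containing the relevant spectra. The normalized trace of this polynomial in $\Xi$ is a finite combination of traces of words in the $A_i$ and $A_i^\top$, with coefficients bounded uniformly in $C$. By (A.2), outside a negligible event,

$$\frac1{qr}\log\det(\Xi+\eta I)\le c_3^2\eta+\eta\quad\text{for all such }C.$$

Choosing $\eta$ small completes the proof. ∎

### A.2 Proof of Theorem 3

**Step 1: Upper bound.** Fix $\gamma\in(1/\theta,1)$ and $\varepsilon>0$. On the event in (8), we have $0<D\le2^{qr}$. Negligible events therefore contribute $o(e^{-r\psi(\theta)})$ to (8). The same is true of $\mathcal B_L^c$ if $L$ is large.

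On the remaining event, Lemma A.1 gives $\varrho(F)\ge\gamma$, so $\varrho(C)<1/\gamma<\theta$. Moreover,

$$\sum_iC_iC_i^\top=G^{-1}\Big(\sum_ia_i^{-2}N_iN_i^\top\Big)G^{-\top}\succeq\theta\|G\|^{-2}I,$$

so $\|G\|^2>\gamma\theta>1$. Since $K$ and $G$ are independent, Lemma A.2 yields

$$\mathbb P(\Delta_0>0)\le c\,e^{\varepsilon r}\,\mathbb E\big[\det(I+KK^\top)^{q/2}\big]\,\mathbb P(\|G\|^2>\gamma\theta)+o(e^{-r\psi(\theta)}).$$

We claim that the expectation grows at most polynomially in $r$. Indeed,

$$\det(I+KK^\top)\le(1+\|Y\|^2)^m\det\big(I+(H^\top H)^{-1}\big).$$

The matrix $H^\top H$ dominates a constant multiple of an $m\times m$ Wishart matrix $\Sigma$ with $dq=m+q$ degrees of freedom. The density of $\Sigma$ is proportional to $(\det\Sigma)^{(q-1)/2}e^{-\operatorname{Tr}\Sigma/2}$. Multiplication by $(\det\Sigma)^{-q/2}$ leaves the locally integrable factor $(\det\Sigma)^{-1/2}$, which proves the claim.

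The large deviation principle gives $\mathbb P(\|G\|^2>\gamma\theta)\le e^{-r\psi(\gamma\theta)+o(r)}$. Letting $\gamma\uparrow1$ and $\varepsilon\downarrow0$ proves the upper bound.

**Step 2: A favorable event.** Fix $t>\theta$ and $R>1$. Set

$$G^\circ=\operatorname{diag}(\sqrt t,1,\dots,1),\qquad N_0^\circ=e_1e_1^\top,\qquad N_1^\circ=\sum_{j<q}e_{j+1}e_j^\top,\qquad N_i^\circ=0\quad(i\ge2).$$

Then $N^\circ$ has orthonormal rows. The corresponding matrices $C_i^\circ$ are lower triangular, and their only nonzero diagonal entry is $(C_0^\circ)_{11}=\sqrt{\theta/t}$. Hence $\varrho(C^\circ)=\theta/t<1$. Choose $\beta<1$ and a neighborhood $\mathcal O$ of $(G^\circ,N^\circ)$ on which $C$ is bounded and $\varrho(C)<\beta$.

Let $H^\circ$ have orthonormal columns with $N^\circ H^\circ=0$. Consider the event

$$\mathcal E_r=\big\{(G,N)\in\mathcal O,\ \ \|H-2\sqrt rH^\circ/R\|\le1,\ \ \|Y\|\le2\sqrt r\big\}.$$

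For large $r$, it implies $\|K\|\le2R$. The condition on $H$ has probability at least $c'e^{-cr/R^2}$, with $c$ independent of $R$. It forces the row space of $N$ to approach that of $N^\circ$. Given this condition, $N$ lies in any fixed neighborhood of $N^\circ$ with probability bounded below. Since $\Psi(G^\circ)=\psi(t)$, we obtain

$$\mathbb P(\mathcal E_r)\ge\exp\big(-r\psi(t)-cr/R^2-o(r)\big).$$

**Step 3: Lower bound.** Condition on $(G,N,H,Y)$ in $\mathcal E_r$. The matrices $A_i$ and $B_i$ keep their law, and all estimates below are uniform in the conditioning.

Fix $k$ and expand $F_w=\prod_j(A_{w_j}-B_{w_j}K)$ for $|w|=k$. A term with at least two feedback factors contains a factor $KA_vB_i$. This tends to zero in probability, because

$$\mathbb E\big[\|KA_vB_i\|_F^2\mid A\big]=\frac{mb_i^2}r\|KA_v\|_F^2 .$$

The other terms are $A_w$ and $k$ products of the form $A_uB_iKA_v$. By (A.1) and (A.3), with probability tending to one, $\|A_u\|\le(|u|+2)a_u$ for all $|u|\le k$, and $\|B_i\|\le2b_i$. Hence $\|F_w\|\le c_R(k+2)^3a_w$, with $c_R$ independent of $k$. Summing over $w$ gives

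$$\varrho(F)^k\le\|\mathcal L_F^k(I)\|\le c_R^2(k+2)^6 .$$

For $k$ large, this yields $\varrho(F)\le\beta^{-1/2}$. Thus $\varrho(F)\varrho(C)<1$, and $\operatorname{spr}(T)\le\beta^{1/4}$ by Lemma 4.

It remains to bound $\log D=-\sum_{j\ge1}\operatorname{Tr}T^j/j$. The terms with $j>j_0$ contribute at most $qr\sum_{j>j_0}\beta^{j/4}$ in absolute value. For each fixed nonempty word $w$, the difference $F_w-A_w$ has bounded rank and is bounded in probability, while $\operatorname{tr}A_w\to0$ by (A.1). Hence $\operatorname{Tr}T^j=o(r)$ in probability for each fixed $j$.

For every $\varepsilon>0$ and large $r$, the event in (8) therefore holds, with $D\ge e^{-\varepsilon r}$, with conditional probability at least $1/2$. Consequently,

$$\liminf_{r\to\infty}\frac1r\log\mathbb P(\Delta_0>0)\ge-\psi(t)-\frac c{R^2}-\varepsilon .$$

Let $\varepsilon\downarrow0$, $R\to\infty$ and $t\downarrow\theta$. Since $r/n\to1$, this and Step 1 prove Theorem 3. ∎
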